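# Exploration Replaces Expert Queries at a Logarithmic Rate in RL with Linear Action-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) with a linear optimal action-value function can require exponentially many samples, and advice from an expert removes this barrier. We study how much advice each additional sample saves. Consider a stochastic MDP with $d$ features, $A$ actions and effective horizon $H$. The learner may draw $N$ samples from a generative model and may ask an optimal expert for its action at any state. We give an algorithm, Dodona, that finds a near-optimal policy with $\tilde O(dH/\log N)$ expert queries once $N$ exceeds a quasi-polynomial threshold. It needs no action gap and allows arbitrary tie-breaking. We prove a matching lower bound when $N$ is quasi-polynomial in $A$, covering budgets up to nearly $e^{d}$. In that regime, the optimal number of queries times the logarithm of the number of samples is $\tilde\Theta(dH)$. The algorithm runs the expert inside an imagined MDP on which almost all hypotheses agree. Its analysis uses a one-sided optimal design, which we derive from the recent $MM^*$ estimate for non-symmetric convex bodies.

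## 1 Introduction

Suppose that the optimal values of an MDP are linear in $d$ known features. With roughly $e^d$ samples, a learner can test every parameter in a net. With far fewer it may fail, even with a generative model [WAS21, WSG22]. Amortila, Jiang, Madeka and Foster [AJMF22] showed that an interactive expert changes this picture. When the expert's *state*-value function is linear, their Delphi algorithm needs polynomially many samples and $\tilde O(d)$ expert queries. They left open the case of linear *action*-values with stochastic transitions. They also proposed measuring the least amount of advice that a learner with a fixed exploration budget needs.

Their results concern polynomial budgets. Between those and the budget $e^d$, at which no advice is needed, lies a wide range. Simulation is usually much cheaper than an expert's time, so we ask:

> *How does the minimal number of expert queries decrease as the exploration budget grows?*

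Our main result is the Dodona algorithm, for linear $q^\star$ and arbitrary stochastic dynamics. Given $N$ samples, it makes $\tilde O(dH/\log N)$ expert queries. Here $\tilde O$ hides powers of $\log(dH/\varepsilon)$ and no dependence on $N$ or $A$. Each expert trajectory is made to yield about $\log N$ bits of progress, so $\tilde O(d/\log N)$ trajectories suffice. When $\log N\gg H$, the algorithm asks for fewer actions than there are unknown parameters.

We then show that this rate cannot be improved. When $N$ is quasi-polynomial in $A$, every learner needs $\tilde\Omega(dH/\log N)$ queries. So, up to logarithmic factors in $dH/\varepsilon$, **dividing the expert's workload by $t$ requires raising the number of samples to the power $t$**. The same construction shows that Delphi's horizon-free query bound does not extend to linear action-values in stochastic MDPs.

The results are information-theoretic, and Dodona is not computationally efficient. The bounds match for discounted MDPs. For fixed-horizon MDPs the upper bound is unchanged, while our lower bound is smaller by one factor of $\log N$. For small action sets the bounds differ by a power of $\log N$.

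Section 2 fixes the setting. Section 3 presents the algorithm and its analysis, and Section 4 the lower bound. Sections 5 and 6 discuss earlier work and open problems. The appendices complete the proofs.

## 2 Background & Problem Setting

**Notation.** The letters $C,c$ denote positive universal constants that may change between lines. We take $H\ge2$ and $\varepsilon\in(0,1]$, and write $\iota=\ln(4dH/\varepsilon)$ and $[n]=\{1,\dots,n\}$.

**MDPs, Policies, and Value Functions.** An MDP has a countable state space, $A$ actions, random rewards in $[0,1]$, a start distribution $\mu_0$ and a discount factor $\gamma=1-1/H$. We write $v^\pi$ for the value function of $\pi$, and $v^\star,q^\star$ for the optimal value functions. A policy is *$\varepsilon$-optimal* if $v^\pi(\mu_0)\ge v^\star(\mu_0)-\varepsilon$. State-action pairs are denoted by $g=(s,a)$.

**Function Approximation With an Interactive Expert.** We make three assumptions.

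**Assumption 2.1 (Interactive expert).** For any state $s$, a call to $\mathrm{oracle}(s)$ returns an action in $\arg\max_a q^\star(s,a)$. Ties are broken arbitrarily.

**Assumption 2.2 ($q^\star$-linearity).** For a known bounded feature map $\varphi$ and an unknown $\theta^\star\in\mathbb R^d$, we have $q^\star(g)=\langle\varphi(g),\theta^\star\rangle$ at every pair $g$.

**Assumption 2.3 (Generative model).** The learner may draw a reward and next state from any pair, or a state from $\mu_0$. Each draw counts as one sample.

Let $\mathcal Q(d,H,A,N,\varepsilon)$ be the least number of oracle calls with which some learner, using at most $N$ samples, returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every such instance.

Write $q_\theta(g)=\langle\varphi(g),\theta\rangle$ and $v_\theta(s)=\max_a q_\theta(s,a)$. For a set $F$ of pairs, let $\|\theta\|_F=\sup_{g\in F}|q_\theta(g)|$. We omit the subscript when $F$ contains all pairs. We may assume that the features span $\mathbb R^d$, so $\|\cdot\|$ is a norm and $\|\theta^\star\|\le H$.

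Fix a set $F_0$ of $d$ pairs whose feature determinant, in absolute value, is at least half the supremum. This is a barycentric spanner [AK08], and Cramer's rule gives

$$\|\theta\|\le 2d\,\|\theta\|_{F_0}.\tag{1}$$

A *local model* $m=(r,P)$ consists of a number $r\in[0,1]$ and a distribution $P$ on states. The Bellman residual of $\theta$ at $g$ under $m$ is

$$\rho_m(\theta;g)=q_\theta(g)-r-\gamma\,\mathbb E_{s'\sim P}\,v_\theta(s').$$

As a function of $\theta$, it is concave and $2$-Lipschitz in $\|\cdot\|$.

## 3 The Dodona algorithm

**Theorem 3.1.** *There is a universal constant $C$ such that the following holds under Assumptions 2.1–2.3. If $\ln N\ge C\iota^2(\ln A+\iota^2)$, then Dodona uses at most $N$ samples and at most*

$$\iota^{C}\,\frac{dH}{\ln N}$$

*oracle calls. It returns an $\varepsilon$-optimal policy with probability at least $3/4$.*

**Intuition for Dodona.** Set $p\approx\ln N$, and keep a weighted list of $e^E$ candidate parameters. For each pair, ask whether some local model is consistent with all but an $e^{-p}$ fraction of the weight. If there is none, sampling that pair is certain to make progress. After $e^{O(p)}$ samples, every pair has such a model. Together these models form an *imagined MDP*.

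Give each candidate $\theta$ a nearby companion $y$ whose value at a random starting pair is as low as possible. Along the expert's trajectory, $q^\star-q_y$ grows in expectation by a factor $1/\gamma$ per step, as long as $\theta^\star$ and $y$ agree with the imagined MDP. This growth cannot continue for much more than $H$ steps. The expert must therefore lead us to a pair at which the true candidate, or its companion, belongs to an $e^{-p}$ minority. We can multiply the weights of that minority by $e^p$ at almost no cost, and the true candidate can be promoted only about $E/p$ times.

A promotion is likely only if the companion's value is substantially lower than the candidate's. A geometric lemma shows that only $e^{\tilde O(\kappa d)}$ candidates have a relative shortfall below $\kappa$ at every scale. With $\kappa\approx E/d$, we can halve $E$ using about $E/(p\kappa)\approx d/p$ trajectories.

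**Definitions.** The subroutine $\mathtt{interview}(S,F,R)$ takes a finite list $S$ of candidates, a finite set $F$ of pairs and a radius $R$. It also uses the current accuracy $\xi$.

To *inspect* a pair is to sample it $n$ times and form its empirical local model $\hat m$. Let $\mathcal C\supseteq F$ be the set of pairs inspected so far in the call. A candidate $\theta\in S$ is *live* if $|\rho_{\hat m}(\theta;g')|\le3\xi$ at every $g'\in\mathcal C$. For live $\theta$ and $g\in F$, define

$$\begin{aligned}
\mathcal B_\theta&=\{\theta'\text{ live}:\|\theta-\theta'\|_{\mathcal C}\le R\},\\
D_\theta(g)&=\max_{\theta'\in\mathcal B_\theta}q_{\theta-\theta'}(g)\in[0,R],\\
Y_\theta(g)&=\{\theta'\in\mathcal B_\theta:q_{\theta-\theta'}(g)\ge\xi\lfloor D_\theta(g)/\xi\rfloor\}.
\end{aligned}$$

The *companion* $y=y_\theta(g)$ is a centerpoint of $Y_\theta(g)$. This means that every closed halfspace containing $y$ contains at least a $1/(d+1)$ fraction of $Y_\theta(g)$. Centerpoints exist [Rad46] and lie in the convex hull, so $q_{\theta-y}(g)\ge D_\theta(g)-\xi$. These objects are recomputed after each inspection. The set $\mathcal B_\theta$ can only shrink, so $D_\theta(g)$ can only decrease.

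Fix $g\in F$. A live $\theta$ *objects* to a model $m$ at a pair $g'$ if at least one of the following holds:

$$\text{(i) }\ \rho_m(\theta;g')>3\xi,\qquad\text{(ii) }\ \rho_m(y;g')<-3\xi,\qquad\text{(iii) }\ q_{\theta-y}(g')>R.$$

Once a model $(r,P)$ is assigned to $g'$, a live $\theta$ is *flagged* at $g'$ if it objects to that model, or if

$$\Pr_{s'\sim P}\big[\max_{a'}q_{\theta-y}(s',a')>R\big]>\xi/(2H).\tag{2}$$

The hyperparameters $p,\xi_0,k,T,W,\beta,n$ are given in Appendix A. The factor $\Gamma\ge2$ is polylogarithmic in $d$ and comes from Lemma 3.7.

**Algorithm 1: Dodona**

1. Set $\xi\gets\xi_0$ and $E\gets d\ln(3H/\xi_0)$. Let $S$ be a $\xi$-net of $\{\theta:\|\theta\|\le H\}$ with $|S|\le e^E$.
2. While $E>p$, run one *stage*:
   - Set $\kappa=E/(4k\Gamma d)$ and $R_i=2^i\cdot20H\xi/\kappa$ for $0\le i\le k$.
   - For $i=1,\dots,k$, let $(F_i,S_i)\gets\mathtt{interview}(S,F_{i-1},R_i)$.
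   - Replace $S$ by a maximal subset of $\bigcap_iS_i$ whose pairwise $\|\cdot\|_{F_0}$-distances exceed $R_0$.
   - Set $\xi\gets\xi+2dR_0$ and $E\gets E/2$.
3. Evaluate the greedy policy of each $\theta\in S$ by rollouts. Return the best one.

**Algorithm 2: $\mathtt{interview}(S,F,R)$**

1. Let $\nu$ be the distribution on $F$ from Lemma 3.7. Inspect every pair in $F$. Give each $\theta\in S$ weight $1$.
2. Repeat for $T$ rounds, with $Z$ denoting the total weight at the start of the round:
   - While there are $g\in F$ and a pair $g'$ at which every local model draws objections of weight more than $\beta Z$, inspect $g'$.
   - Draw $g\sim\nu$. Assign to each pair a local model whose objections, for this $g$, weigh at most $\beta Z$.
   - Set $g_1=g$. For $h=1,\dots,W$, draw $s_{h+1}$ from the model assigned to $g_h$, and set $g_{h+1}=(s_{h+1},\mathrm{oracle}(s_{h+1}))$.
   - Multiply by $e^p$ the weight of each candidate flagged at one or more of $g_1,\dots,g_W$.
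3. Return $\mathcal C$ and the set of live $\theta$ with $\mathbb E_{g\sim\nu}D_\theta(g)\le\kappa R$.

### 3.1 Proof sketch

The argument has four parts, and the lemmas are proved in Appendix A. Each stage maintains that $|S|\le e^E$ and, with high probability, that $S$ contains some $\theta^\circ$ with $\|\theta^\circ-\theta^\star\|\le\xi$.

#### Part 1: The cost of exploration

**Lemma 3.2 (Few inspections).** *Every call to $\mathtt{interview}$ ends with $|\mathcal C|\le|F|\,e^{O(p)}$.*

**Lemma 3.3 (Concentration).** *With probability at least $0.95$, in every call, every candidate within distance $\xi$ of $\theta^\star$ stays live.*

#### Part 2: Progress from the expert

**Lemma 3.4 (Few promotions).** *In one call, no candidate has its weight multiplied in more than $(E+1)/p$ rounds.*

**Lemma 3.5 (The true candidate is flagged).** *Suppose that, after a round's inspections, $\theta^\circ$ is live and $\mathbb E_\nu D_{\theta^\circ}>\kappa R$. Then its weight is multiplied in that round with conditional probability at least $\kappa/2$.*

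**Lemma 3.6 (The true candidate is returned).** *With probability at least $0.95$, every call in which $\theta^\circ$ stays live returns $\theta^\circ$.*

#### Part 3: A one-sided optimal design

The next lemma concerns parameters whose values lie, on average, close to their common lower envelope. It shows that they can be covered by few balls in the supremum norm.

**Lemma 3.7 (One-sided design).** *There is a $\Gamma$, polylogarithmic in $d$, such that every finite set $F$ of pairs carries a distribution $\nu$ with the following property. Let $b>0$, and let $U\subset\mathbb R^d$ be a finite set with*

$$\mathbb E_{g\sim\nu}\Big[q_\theta(g)-\min_{\theta'\in U}q_{\theta'}(g)\Big]\le b\qquad\text{for all }\theta\in U.$$

*Then, for every $r\ge4b$, the set $U$ splits into at most $\exp(\Gamma db/r)$ parts of $\|\cdot\|_F$-diameter at most $r$.*

#### Part 4: Putting everything together

*Proof (of Theorem 3.1).* Consider one stage. Let $U\subseteq\bigcap_jS_j$ have $\|\cdot\|_{F_i}$-diameter at most $R_i$. At the end of the $i$-th call, $U\subseteq\mathcal B_\theta$ for each $\theta\in U$. Lemma 3.7 therefore applies with $F=F_{i-1}$, $b=\kappa R_i$ and $r=R_{i-1}$, since $\kappa\le1/8$. It splits $U$ into at most $e^{2\Gamma d\kappa}$ parts of $\|\cdot\|_{F_{i-1}}$-diameter at most $R_{i-1}$.

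The whole intersection has diameter at most $2H\le R_k$. Splitting for $i=k,\dots,1$ leaves at most $e^{2k\Gamma d\kappa}=e^{E/2}$ parts, each of $\|\cdot\|_{F_0}$-diameter at most $R_0$. The new list has at most one member in each part, so its size is at most $e^{E/2}$.

On the events of Lemmas 3.3 and 3.6, $\theta^\circ$ lies in the intersection. By maximality and (1), the new list contains a point within $2dR_0$ of $\theta^\circ$. Both invariants are thus preserved.

At the end, $|S|\le e^p$ and $\xi\le\varepsilon/(8H)$ (see Appendix A). The greedy policy of $\theta^\circ$ is $2H\xi$-optimal. Use $O(H^2p/\varepsilon^2)$ rollouts of length $O(H\iota)$ for each policy. With probability at least $0.95$, all estimated values are accurate to $\varepsilon/4$, and the returned policy is $\varepsilon$-optimal.

There are $O(\iota)$ stages with $k=O(\iota^2)$ calls each. Every call uses $TW=O(\iota^4\Gamma dH/p)$ oracle calls. By Lemma 3.2, the total number of samples is $e^{O(kp)}=e^{O(\iota^2p)}$. Our choice $p=\ln N/(C_3\iota^2)$ gives both bounds. ∎

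### 3.2 Extensions

**Polynomial budgets.** Using fewer stages and radii lowers the threshold on $N$ to a polynomial, at a small cost in queries. The proof is in Appendix A.4.

**Theorem 3.8.** *For every $\alpha\in(0,1)$ there is a $C_\alpha$ such that, whenever $N\ge(4AdH/\varepsilon)^{C_\alpha}$,*

$$\mathcal Q(d,H,A,N,\varepsilon)\le C_\alpha\,(dH/\varepsilon)^\alpha\,\frac{dH}{\ln N}.$$

**Fixed horizons.** Theorems 3.1 and 3.8 also hold for undiscounted MDPs with $H$ layers. Set $\gamma=1$ and $W=H$. Require each local model to move to the next layer, with zero features after layer $H$. Only the proof of Lemma 3.5 changes. There, the one-step errors still sum to at most $9H\xi$, and $X_{H+1}=0$ removes the term $\gamma^WR$.

## 4 How many oracle calls are necessary?

**Theorem 4.1.** *Let $N\ge A$ and $K=\lceil200\ln(NH)/\ln A\rceil$. Suppose that $A,H\ge CK^2$ and $d\ge CK^2\ln(AH)$. Then, for every $\varepsilon\le1/16$,*

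$$\mathcal Q(d,H,A,N,\varepsilon)\ge\frac{c\,dH}{K^4\ln(AH)}.$$

*For MDPs with a fixed horizon $H\ge CK^2\ln(NH)$, the same bound holds after dividing by $\ln(NH)$.*

If $N$ is quasi-polynomial in $A$ in the sense below, then $K$ is polylogarithmic and Theorems 3.1 and 4.1 match.

**Corollary 4.2 (The optimal trade-off).** *Fix $b\ge2$, and let $\varepsilon\le1/16$. Suppose that*

$$\ln A\ge\iota^2,\qquad C\iota^2\le\frac{\ln N}{\ln A}\le C\iota^b,\qquad H\ge C'\iota^{2b},\qquad\ln N\le\frac{d}{C'\iota^{2b}},$$

*for suitable universal constants $C,C'$. Then*

$$\mathcal Q(d,H,A,N,\varepsilon)=\tilde\Theta\Big(\frac{dH}{\ln N}\Big).$$

For every budget between $\exp(\mathrm{polylog})$ and $\exp(d/\mathrm{polylog})$, some $A$ meets these conditions. Once $\ln N\ge Cd\iota$, the learner can evaluate the greedy policies of a whole net, and $\mathcal Q=0$. The worst-case number of queries thus falls like $1/\ln N$ from about $dH$ to about $H$, and then vanishes.

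Theorem 4.1 also covers polynomial budgets. Take $A=dH$ and $N=\mathrm{poly}(d,H,A)$, so that $K=O(1)$. Then $\tilde\Omega(dH)$ queries are necessary in both the discounted and the fixed-horizon setting.

**Intuition for the lower bound.** The MDP consists of about $d/\ln N$ independent blocks. Each hides about $\ln N$ bits, including a *key* with about $H$ possible values. Rewards do not depend on the secret. Transitions depend on it only at rare exits, which $N$ samples are unlikely to find.

Every state displays a random key. Unless that key is correct, a default action is optimal, and asking the expert rules out only one key. So each block costs about $H$ queries.

The difficulty is to keep $q^\star$ linear and bounded. Its secret-dependent part is almost never paid out, so discounting inflates that part by $1/\gamma$ per step. Every action, including every suboptimal one, must shrink it again. Appendix B constructs such actions.

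## 5 Related works

Our setting follows [AJMF22]. Delphi allows a suboptimal expert, uses only resets, and runs in polynomial time, but it requires linear state-values or deterministic dynamics. For polynomial budgets, that paper proves lower bounds of $\tilde\Omega(\sqrt d)$ for linear values and $\tilde\Omega(d)$ for linear policies. Its upper bound does not improve with additional exploration.

Imitation learning usually assumes that rewards are unobserved [RGB11, FBM24]. Sekhari et al. [SSSW23] reduce the number of queries by selective sampling, with bounds that depend on a margin. Viano et al. [VMH+26] show that realizability of the expert's action-value function suffices for interactive imitation without rewards. Li [Li25] proves lower bounds for learners that have both a generative model and an expert, in a setting with policy classes. These works do not determine how the number of queries depends on the sample budget under linear values.

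Without an expert, exponential lower bounds appear in [WAS21, WSG22]. We borrow three of their devices: nearly orthogonal vectors, geometrically shrinking features, and hard-to-find exits that preserve realizability. TensorPlan [WAJ+21] is sample-efficient for linear $v^\star$ with a constant number of actions.

On the technical side, Dodona's weight update is in the spirit of Littlestone's promotion step [Lit88] and Clarkson's reweighting [Cla95]. The deep input to Lemma 3.7 is the theorem of Bizeul and Klartag [BK25], combined with E. Milman's mean-width bound [Mil15]. We need their result for non-symmetric bodies because only one side of the Bellman optimality equation is a convex constraint.

## 6 Conclusion

Under linear $q^\star$, exploration can replace expert advice at the rate $1/\log N$, and no faster in the worst case. Three questions remain. For fixed horizons, our bounds leave a gap between $dH/\log^2N$ and $dH/\log N$. For small action sets, the correct power of $\log N$ is not determined. Finally, Dodona uses the entire feature map and a generative model, and we do not know whether the same rate is achievable online.

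## References

- **[AJMF22]** P. Amortila, N. Jiang, D. Madeka, D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. arXiv:2207.08342, 2022.
- **[AK08]** B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- **[BK25]** P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.
- **[Cla95]** K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- **[FBM24]** D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- **[Li25]** G. Li. Agnostic reinforcement learning: foundations and algorithms. arXiv:2506.01884, 2025.
- **[Lit88]** N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
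- **[LT91]** M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- **[Mil15]** E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*, 2015.
- **[Rad46]** R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.
- **[RGB11]** S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- **[SSSW23]** A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- **[VMH+26]** L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- **[WAJ+21]** G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.
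- **[WAS21]** G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
- **[WSG22]** G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

## Appendix A: Proof of Theorem 3.1

**Hyperparameters for the algorithm.** Choose sufficiently large universal constants $C_1,C_2,C_3$, in that order, and set

$$\xi_0=e^{-C_1\iota^2},\qquad k=\Big\lceil\log_2\frac{2H}{\xi_0}\Big\rceil,\qquad p=\frac{\ln N}{C_3\iota^2},\qquad n=\Big\lceil\frac{C_3H^2\iota^2p}{\xi_0^2}\Big\rceil.$$

Within a stage, set

$$T=\Big\lceil\frac{C_2\iota E}{p\kappa}\Big\rceil,\qquad W=\Big\lceil H\ln\frac4\kappa\Big\rceil,\qquad\beta=\frac{\xi e^{-p}}{3AHWT}.$$

The hypothesis on $N$ gives $p\ge\ln A+\iota^2$. In every stage $1\le E\le kd$, so $1/(4k\Gamma d)\le\kappa\le1/8$.

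There are $O(\iota+\ln C_1)$ stages. Each multiplies $\xi$ by at most $41dH/\kappa=e^{O(\iota+\ln C_1)}$. Hence $\xi\le\varepsilon/(8H)$ throughout, provided that $C_1$ is large. The quantities $T,W,1/\xi,1/\beta$ and $n$ are all $e^{O(p)}$.

### A.1 Part 1: The cost of exploration

*Proof (of Lemma 3.2).* No live candidate objects to the empirical model at an already inspected pair. Indeed, (i) fails by liveness. The negations of (ii) and (iii) are convex constraints on $y$ that hold on all of $Y_\theta(g)$. So each iteration of the inner loop inspects a new pair.

Suppose that $(g,g')$ triggers an inspection, which produces $\hat m$. Candidates of total weight more than $\beta Z$ objected to $\hat m$. Let $\theta$ be one of them.

- If (i) holds, then $\theta$ ceases to be live.
- If (ii) or (iii) holds, then $y$ violates a closed convex constraint that all remaining members of $\mathcal B_\theta$ must satisfy. Some closed halfspace contains $y$ and consists entirely of violators. Thus at least a $1/(d+1)$ fraction of $Y_\theta(g)$ leaves $\mathcal B_\theta$.

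In either case, charge $(\theta,g)$ the weight of $\theta$.

The integer $\lfloor D_\theta(g)/\xi\rfloor$ never increases and takes at most $2H/\xi+1$ values. While it is constant, $Y_\theta(g)$ is a nonempty shrinking set of size at most $e^E$. So each $(\theta,g)$ is charged at most

$$J=(2H/\xi+1)\big((d+1)E+1\big)+1$$

times. Weights are fixed during a round's inspections, so the total charge in that round is at most $|F|JZ$. The round therefore has at most $|F|J/\beta$ inspections, and $|\mathcal C|\le|F|(1+TJ/\beta)=|F|e^{O(p)}$. ∎

*Proof (of Lemma 3.3).* At a pair $g$, the sampled reward plus $\gamma v^\star(s')$ lies in $[0,H]$ and has mean $q^\star(g)$. Inspections use fresh samples, so Hoeffding's inequality gives

$$\Pr\big[|\rho_{\hat m}(\theta^\star;g)|>\xi_0\big]\le2e^{-2C_3\iota^2p}.$$

By Lemma 3.2 there are $e^{O(\iota^2p)}$ inspections in total. A union bound makes all these residuals at most $\xi_0\le\xi$ with probability at least $0.95$. The residual is $2$-Lipschitz, which proves the claim. ∎

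### A.2 Part 2: Progress from the expert

*Proof (of Lemma 3.4).* Fix a round, its starting pair $g$, and a pair $g'$ with assigned model $(r,P)$. The objectors at $g'$ weigh at most $\beta Z$.

Condition (iii) is an objection to every model. So at any state $s'$, the live candidates with $\max_{a'}q_{\theta-y}(s',a')>R$ weigh at most $A\beta Z$. Average over $s'\sim P$ and apply Markov's inequality. The candidates satisfying (2) then weigh at most $2AH\beta Z/\xi$.

The weight flagged along $g_1,\dots,g_W$ is therefore at most $3AHW\beta Z/\xi=Ze^{-p}/T$. Each round multiplies the total weight by at most $1+1/T$, so the total never exceeds $e|S|\le e^{E+1}$. A candidate promoted $j$ times has weight $e^{pj}$, which gives $j\le(E+1)/p$. ∎

*Proof (of Lemma 3.5).* Condition on $g$. Put $y=y_{\theta^\circ}(g)$, $\delta=\theta^\circ-y$ and $X_h=\min\{q_\delta(g_h),R\}$. Then $\|\delta\|\le2H$ and $X_1\ge D_{\theta^\circ}(g)-\xi$.

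The expert is optimal and $\|\theta^\circ-\theta^\star\|\le\xi$, so $v_{\theta^\circ}(s_{h+1})\le q_{\theta^\circ}(g_{h+1})+2\xi$. Also $v_y(s_{h+1})\ge q_y(g_{h+1})$. If $\theta^\circ$ is not flagged at $g_h$, then conditionally on the trajectory so far,

$$\begin{aligned}
X_h\le q_\delta(g_h)&\le6\xi+\gamma\,\mathbb E\big[v_{\theta^\circ}(s_{h+1})-v_y(s_{h+1})\big]&&\text{since (i) and (ii) fail}\\
&\le8\xi+\gamma\,\mathbb E\,q_\delta(g_{h+1})\\
&\le9\xi+\gamma\,\mathbb E X_{h+1}&&\text{since (2) fails.}
\end{aligned}$$

Let $\tau$ be the first $h\le W$ at which $\theta^\circ$ is flagged, or $W+1$ if there is none. Iterating up to $\tau$ gives

$$X_1\le9H\xi+\mathbb E[\gamma^{\tau-1}X_\tau]\le9H\xi+R\Pr[\tau\le W\mid g]+\gamma^WR.$$

Now average over $g\sim\nu$. Since $R\ge40H\xi/\kappa$ and $\gamma^W\le\kappa/4$,

$$\Pr[\tau\le W]\ge\kappa-10H\xi/R-\gamma^W\ge\kappa/2.\qquad∎$$

*Proof (of Lemma 3.6).* Suppose that $\theta^\circ$ stays live but is not returned. Since $D_{\theta^\circ}$ only decreases, the hypothesis of Lemma 3.5 held in all $T$ rounds. By Lemma 3.4, at most $(E+1)/p\le T\kappa/4$ of those rounds promoted $\theta^\circ$. Coupling with independent Bernoulli trials bounds the probability of this event by

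$$\Pr[\mathrm{Bin}(T,\kappa/2)\le T\kappa/4]\le e^{-T\kappa/16}\le e^{-C_2\iota/16}.$$

A union bound over the $O(\iota^3)$ calls completes the proof. ∎

### A.3 Part 3: A one-sided optimal design

We use two known results.

**Fact A.1 ($MM^*$ estimate; [BK25] with [Mil15]).** *Let $\mathcal K$ be a convex body, not necessarily symmetric, in an $m$-dimensional space, with centroid at the origin. There is an inner product $(\cdot,\cdot)$ whose standard Gaussian vector $G$ satisfies*

$$\mathbb E\|G\|_{\mathcal K}\cdot\mathbb E\max_{x\in\mathcal K}(x,G)\le Cm\ln^C(m+2),$$

*where $\|x\|_{\mathcal K}=\inf\{t>0:x\in t\mathcal K\}$.*

**Fact A.2 (Sudakov and dual Sudakov inequalities; [LT91, §3.3]).** *Let $G$ be a standard Gaussian vector. A finite set $V$ can be covered by $\exp\big(C(\mathbb E\max_{v\in V}(G,v))^2/t^2\big)$ Euclidean balls of radius $t$. For any norm $|\cdot|_*$, a Euclidean ball of radius $t$ can be covered by $\exp\big(C(t\,\mathbb E|G|_*/r)^2\big)$ sets of $|\cdot|_*$-diameter at most $r/2$.*

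*Proof (of Lemma 3.7).* Let $z$ be the centroid of $\operatorname{conv}\varphi(F)$, and let $\mathcal K=\operatorname{conv}\varphi(F)-z$. Apply Fact A.1 in the span of $\mathcal K$. Rescale the inner product so that $\mathbb E\|G\|_{\mathcal K}=1/10$. Then, for some $\Gamma_0$ polylogarithmic in $d$,

$$\Pr[G\in\mathcal K]\ge0.9,\qquad\mathbb E\max_{x\in\mathcal K}(x,G)\le\Gamma_0d.$$

For each $x\in\mathcal K$, use a triangulation to choose a distribution $\nu_x$ on $F$ with mean feature $z+x$. Define

$$\nu=\tfrac12\nu_0+\tfrac12\,\mathbb E[\nu_G\mid G\in\mathcal K].$$

If $\mathcal K=\{0\}$, take $\nu=\nu_0$. In that case (3) below already proves the lemma.

For $\theta\in U$, the function $h_\theta(x)=\max_{\theta'\in U}\langle x,\theta-\theta'\rangle$ is convex and nonnegative. The hypothesis and Jensen's inequality give

$$h_\theta(z)\le2b,\qquad\mathbb E[h_\theta(z+G)\mid G\in\mathcal K]\le2b.$$

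The first bound holds for every $\theta\in U$, so

$$|\langle z,\theta-\theta'\rangle|\le2b\qquad\text{for all }\theta,\theta'\in U.\tag{3}$$

Let $\bar\theta$ be the vector in the span of $\mathcal K$ with $(x,\bar\theta)=\langle x,\theta\rangle$ for all $x\in\mathcal K$. Fix $\theta_0\in U$ and put $h=h_{\theta_0}$. By (3), $h(G)\le h(z+G)+2b$. Markov's inequality then gives

$$\Pr[h(G)\le10b]\ge0.9\cdot\tfrac34>\tfrac23.$$

Let $\sigma$ be the largest Euclidean length of $\bar\theta_0-\bar\theta$ over $\theta\in U$. The variable $h(G)$ is bounded below by a centered normal variable of variance $\sigma^2$, so the last display forces $\sigma\le25b$. The function $h$ is $\sigma$-Lipschitz. By the Gaussian Poincaré inequality, the mean of $h(G)$ exceeds its median by at most $\sigma$. Hence

$$\mathbb E\max_{\theta\in U}(G,\bar\theta)=\mathbb E\,h(G)\le35b.$$

Define $|v|_*=\max_{x\in\mathcal K}|(x,v)|$, so that $\mathbb E|G|_*\le2\Gamma_0d$. Apply both parts of Fact A.2 with $t^2=br/(\Gamma_0d)$. They cover $\{\bar\theta:\theta\in U\}$ by $\exp(C\Gamma_0db/r)$ sets of $|\cdot|_*$-diameter at most $r/2$. By (3), two parameters in the same set satisfy $\|\theta-\theta'\|_F\le2b+r/2\le r$. Take $\Gamma=\max\{2,C\Gamma_0\}$. ∎

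### A.4 Polynomial budgets

*Proof (of Theorem 3.8).* Put $\Lambda=2e^{\alpha\iota/3}$. For a large constant $C'$ depending on $\alpha$, use

$$\xi_0=e^{-C'\iota},\qquad k=\Big\lceil\log_\Lambda\frac{2H}{\xi_0}\Big\rceil,\qquad\kappa=\frac{E}{4\Lambda^2k\Gamma d},\qquad R_i=\Lambda^i\cdot\frac{20H\xi}{\kappa}.$$

Divide $E$ by $\Lambda$ after each stage. Since $E\le2dk\ln\Lambda\le\Lambda dk$, we have $\kappa\le1/(4\Lambda)$, and Lemma 3.7 applies at each radius. A stage leaves at most $e^{k\Gamma d\kappa\Lambda}\le e^{E/\Lambda}$ candidates.

There are $O((\ln C')/\alpha)$ stages, and each multiplies $\xi$ by $e^{O(\iota+\ln(C'/\alpha))}$. So $\xi\le\varepsilon/(8H)$ throughout if $C'$ is large. As $k=O_\alpha(1)$, the preceding proofs give $\exp(O_\alpha(p+\ln A+\iota))$ samples and $O_\alpha(\iota^2\Gamma\Lambda^2dH/p)$ oracle calls. Finally, $\iota^2\Gamma\Lambda^2=O_\alpha(e^{\alpha\iota})$. Take $p$ to be a small multiple of $\ln N$, depending on $\alpha$. ∎

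## Appendix B: Proof of Theorem 4.1

### B.1 The MDP construction

Set

$$\lambda=\frac1{6400K^2},\qquad M=\lfloor\lambda H\rfloor\ge1,\qquad Q=\lfloor A^{1/6}\rfloor\ge4.$$

The hypotheses give $KQ^3+1\le A$ and

$$\zeta:=(2/Q)^{K-2}\le A^{-(K-2)/24}\le(NH)^{-8}.$$

A *secret* is a tuple $x=(x_0;x_1,\dots,x_K)\in[M]\times[Q]^K$, and $x_0$ is its key. Each edge $e=\{j,k\}$ of the complete graph on $[K]$, with $j<k$, has the *label* $x_e=(x_0,x_j,x_k)$.

Choose unit vectors $z_w\in\mathbb R^m$, one for each possible label $w$, with $|\langle z_w,z_{w'}\rangle|\le1/16$ for $w\ne w'$. Random sign vectors achieve this with $m=O(\ln(AH))$. Define

$$I(w,w')=\tfrac3{16}+\tfrac{13}{16}\langle z_w,z_{w'}\rangle.$$

Then $I(w,w)=1$, and $I(w,w')\in[1/8,1/4]$ for $w\ne w'$.

For a nonnegative array $u=(u_{e,w})$, let $L_e(u)=\sum_wu_{e,w}$ and

$$f_u(x)=\sum_{e,w}u_{e,w}\,I(w,x_e).$$

A *node* is a nonzero such array with $\|L(u)\|_2\le1$. For a node, $0\le f_u\le K$. The function $f_u(x)$ is affine in the vectors $(z_{x_e})_e$.

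**Lemma B.1 (Shrinking moves).** *For every node $u$ there is a set $\mathcal X_u$ of secrets that contains at most a $\zeta$ fraction of the secrets with any given key. For every key $o\in[M]$ there are at most $KQ^3$ moves $(u',t)$, with $u'\ge0$ and $t\in[0,1/25]$, such that:*

1. *$\|L(u')\|_2\le(1-2\lambda)\|L(u)\|_2$ for every move.*
2. *$f_{u'}(x)-t\le f_u(x)$ for every move and every $x$. If $x_0\ne o$, then $f_{u'}(x)-t<(1-\lambda)f_u(x)$.*
3. *If $x_0=o$ and $x\notin\mathcal X_u$, then some move has $f_{u'}(x)-t=f_u(x)$.*

*Proof.* Write $L=L(u)$. Let $e=\{j,k\}$ maximize $L_e$, and set $\eta=L_e/100$. For an edge $e'$ with $L_{e'}>0$, let $\bar u_{e'}$ be the restriction of $u$ to $e'$, divided by $L_{e'}$. Define

$$\psi_{e'}(w)=\sum_{w'}\frac{u_{e',w'}}{L_{e'}}I(w',w)\in[0,1].$$

Write $\mathbf 1_{e',w}$ for a standard basis array.

*Case 1: some $l\notin e$ has $L_{jl},L_{kl}\le L_e/8$.* Fix such an $l$, and put $\mathcal X_u=\emptyset$. For each guess $y$ of the coordinates $j,k,l$, with key $y_0=o$, include the move

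$$u'=u-\eta\bar u_e+2\eta(\mathbf 1_{jl,y_{jl}}+\mathbf 1_{kl,y_{kl}}),\qquad t=4\eta-\eta\psi_e(y_e).$$

The difference $f_{u'}(x)-t-f_u(x)$ equals

$$\eta\big(\psi_e(y_e)-\psi_e(x_e)\big)-2\eta\big(1-I(y_{jl},x_{jl})\big)-2\eta\big(1-I(y_{kl},x_{kl})\big).$$

This is zero if the guess and its key are correct. Otherwise it is at most $\eta-3\eta/2=-\eta/2$. The change in $\|L\|_2^2$ is

$$-2\eta L_e+4\eta(L_{jl}+L_{kl})+9\eta^2\le-\eta L_e/2.$$

*Case 2: every $l\notin e$ has an edge $e_l\in\{jl,kl\}$ with $L_{e_l}>L_e/8$.* For each $l$, and each label $w$ with key $o$ and $\psi_{e_l}(w)\le1/2$, include the move

$$u'=u-\eta\bar u_{e_l}+\tfrac34\eta\,\mathbf 1_{e_l,w},\qquad t=\tfrac34\eta-\eta\psi_{e_l}(w).$$

Now $f_{u'}(x)-t-f_u(x)$ equals

$$\eta\big(\psi_{e_l}(w)-\psi_{e_l}(x_{e_l})\big)-\tfrac34\eta\big(1-I(w,x_{e_l})\big).$$

This is zero if $w=x_{e_l}$. Otherwise it is at most $\eta/2-9\eta/16=-\eta/16$. The entry $L_{e_l}$ falls by $\eta/4$, so $\|L\|_2^2$ falls by at least $\eta L_e/32$.

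Let $\mathcal X_u$ consist of the secrets with $\psi_{e_l}(x_{e_l})>1/2$ for every $l\notin e$. Since $\psi_{e_l}(w)\le\frac14+\frac34u_{e_l,w}/L_{e_l}$, at most two labels on each edge $e_l$ exceed $1/2$. Given $x_0,x_j,x_k$, each other coordinate of a member of $\mathcal X_u$ thus has at most two possible values. This gives the fraction $\zeta$.

In both cases item 3 holds by construction. Since $L_e^2\ge2\|L\|_2^2/K^2$, the squared norm falls by at least $L_e^2/3200\ge4\lambda\|L\|_2^2$, which proves item 1. Finally, $\lambda f_u\le\lambda K^2L_e/2<\eta/16$, which proves item 2. ∎

**States and transitions.** There are $B=\lfloor(d-1)/(mK^2)\rfloor$ blocks, with secrets $x^1,\dots,x^B$. A state $(i,u,o)$ consists of a block, a node and a displayed key. Two further absorbing states $\top$ and $\bot$ pay $1$ and $0$ per step. The actions at $(i,u,o)$ are:

| Action | Reward | Next node $u^+$ |
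|---|---|---|
| Default | $1/2$ | $(1-\lambda/M)\,u/\gamma$ |
| Move $(u',t)$ for $u$ and $o$ | $1/2-t$ | $\big(u'+\lambda(1-1/M)u\big)/\gamma$ |

Unused action indices copy the default. Item 1 and $\lambda/M\ge1/H$ show that $u^+$ is again a node.

If $x^i\notin\mathcal X_{u^+}$, the next state is $(i,u^+,o')$ with $o'$ uniform on $[M]$. Otherwise the process *exits*. It moves to $\top$ with probability $1/2+f_{u^+}(x^i)/H$, and to $\bot$ otherwise.

The start state has a uniform block, a uniform key and a fixed node $u_0=\mathbf 1_{e,w}$. This node is in Case 1, so $\mathcal X_{u_0}=\emptyset$. We keep only the countably many nodes generated from $u_0$ by the table. The state space does not depend on the secrets.

### B.2 Linearity of $q^\star$

**Lemma B.2.** *At $(i,u,o)$, the optimal value of each action is its reward plus $\gamma\big(H/2+f_{u^+}(x^i)\big)$. If $o\ne x^i_0$, the default action is optimal. Moreover, $v^\star(\mu_0)\ge H/2+1/8$.*

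*Proof.* Evaluate all functions at $x^i$. The proposed values are

$$\text{default: }\ \frac H2+\Big(1-\frac\lambda M\Big)f_u,\qquad\text{move: }\ \frac H2+f_{u'}-t+\lambda\Big(1-\frac1M\Big)f_u.$$

If $o\ne x_0^i$, item 2 shows that the default has the largest value. If $o=x_0^i$ and $x^i\notin\mathcal X_u$, items 2 and 3 show that the largest value is $H/2+(1+\lambda-\lambda/M)f_u$.

So when $x^i\notin\mathcal X_u$, the largest value averaged over a uniform key is $H/2+f_u$. An exit has the same expected value. The proposed values are bounded and satisfy the Bellman optimality equation, so they equal $q^\star$. The last claim follows from $f_{u_0}\ge1/8$. ∎

These values, and the values $H$ and $0$ at $\top$ and $\bot$, are linear in the concatenation of $1$ with all the vectors $z_{x^i_e}$. The dimension is at most $d$. The features are bounded and do not depend on the secrets, so Assumption 2.2 holds. The expert plays the default whenever it is optimal, and otherwise plays the first optimal move.

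### B.3 Information-theoretic lower bound

Draw the secrets independently and uniformly. Fix a learner with at most $N$ samples and $n_o\le BM/512$ oracle calls. A block becomes *open* when the oracle is called at one of its states that displays the correct key. Until then it is *closed*.

**An idealized interaction.** Modify the simulator so that it never exits in a closed block. Enlarge the history to include the learner's randomness, the times at which blocks open, and the secrets of open blocks. In a closed block, the simulator's answers do not depend on the secret, and every oracle answer is the default. Given the history, the secret of a closed block is therefore uniform among those whose key has not been tried.

It follows that each sample in a closed block would have caused an exit with conditional probability at most $\zeta$. The real and idealized interactions can be coupled to agree except with probability $N\zeta$. We analyze the idealized one.

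**Few blocks open.** A call to a closed block with fewer than $M/2$ earlier calls opens it with probability at most $2/M$. At most $2n_o/M$ blocks receive $M/2$ or more calls. The expected fraction of open blocks is thus at most $4n_o/(BM)\le1/128$.

**The output policy is poor.** Let $\hat\pi$ be the output, evaluated in the true MDP. In an open block, its value is at most $H/2+f_{u_0}\le H/2+1$.

In a closed block $i$, run $\hat\pi$ with exits suppressed, and let $u_1,u_2,\dots$ be the nodes it reaches. Given the history, this sequence is independent of $x^i$. Rewards before an exit are at most $1/2$, and an exit is worth at most $H/2+K$. The true value of $\hat\pi$ in this block is therefore at most

$$\frac H2+K\sum_{h\ge1}\gamma^h\Pr\big[x^i\in\mathcal X_{u_h}\mid x^i,\hat\pi\big].$$

The second term has expectation at most $KH\zeta$. Averaging over blocks gives $v^{\hat\pi}(\mu_0)\le H/2+\Delta$, where $\Delta\ge0$ and $\mathbb E\Delta\le1/128+KH\zeta$.

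By Lemma B.2, a $1/16$-optimal policy requires $\Delta\ge1/16$. Markov's inequality bounds the real success probability by

$$\tfrac18+16KH\zeta+N\zeta\le\tfrac14.$$

The same bound holds for some fixed choice of secrets. Since $BM\ge c\,dH/(K^4\ln(AH))$, this proves the discounted statement.

**Fixed horizons.** Put $\ell=8\ln(NH)$, $\gamma=1$ and $M=\lfloor\lambda H/\ell\rfloor$, and record the layer in the state. A node at layer $h$ now has $\|L\|_2\le e^{-\ell(h-1)/H}$. Make two changes:

- An exit into layer $h\le H$ moves to $\top$ with probability $1/2+f_{u^+}/(H-h+1)$.
- At layer $H$, the reward is Bernoulli, with mean equal to the reward in the table plus $f_{u^+}(x^i)$.

These are valid probabilities, because $f\le K\le H/4$ in the first half of the episode and $f\le Ke^{-\ell/2}\le1/4$ afterwards. The proof of Lemma B.2 applies by backward induction, with $(H-h+1)/2$ in place of $H/2$ at layer $h$.

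In closed blocks, let the idealized simulator also omit the term $f_{u^+}\le Ke^{-\ell}$ from the final reward. This adds at most $NKe^{-\ell}$ to the coupling error and $Ke^{-\ell}$ to $\mathbb E\Delta$. The success probability remains below $1/2$, and $BM$ has decreased by a factor $O(\ln(NH))$. ∎
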